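# A counting proof of the redundancy criterion for the Gale–Hoffman inequalities

Claude

*Autonomous unpublished manuscript*

Wallace and Wets showed that, when external flow and capacities are both variables, the Gale–Hoffman inequality of a nonempty node set is nonredundant exactly when the set and its complement are arc-connected. This note proves their theorem by writing down, for each such set, an integer point that violates its inequality and no other. The argument extends to fixed, strictly positive capacities.

*Key words:* Gale–Hoffman inequalities, redundancy, feasible flow, connected cuts, facets.

---

Whether given supplies and demands can be routed through a capacitated network is decided by the inequalities of Gale [2] and Hoffman [7], one for each set of nodes. Wallace and Wets [9] determined which of them are redundant. The easy half of their theorem consists in adding inequalities. For the other half, they suppose that an inequality is a nonnegative combination of the rest, restrict the support of the multipliers, and eliminate the remaining candidates on each side of the cut in turn. The purpose of this note is to replace that analysis by one explicit point, which is checked by counting arcs. The proof uses only the definitions. It needs no flow theorem, duality or dimension count, and the network need not be connected.

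The theorem and the proof of its easy half are from [9]. Related results on the effect of individual arcs and nodes are in [3], and on irreducible infeasible subsystems in [8]. For a connected network with fixed positive capacities, the criterion can also be obtained from the known facial structure of graphical zonotopes; see [5, 6]. That route requires identifying the polyhedron with a zonotope, computing the dimensions of its faces, and passing from facets back to inequalities. Two ingredients of the present argument are familiar. One is to single out a cut by making its arcs the cheap ones, as is done for source–sink cuts in [1], for example. The other is the folklore fact that a half-filled arc behaves like an undirected edge. I have not seen them combined to prove this theorem.

Consider a finite directed network with nodes $\mathcal N$ and arcs $\mathcal A$; loops and parallel arcs are allowed. A vector $f\in\mathbb R^{\mathcal N}$ gives the external flow, with supplies counted as positive, and a vector $c\in\mathbb R^{\mathcal A}$ gives the capacities. For $Z\subseteq\mathcal N$, write $\vec Z$ for the set of arcs leaving $Z$, and put

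$$f(Z):=\sum_{i\in Z}f_i,\qquad c(\vec Z):=\sum_{k\in\vec Z}c_k .$$

The unit vector of node $i$ is $e_i$. The symbol $[i\in Z]$ stands for $1$ if $i\in Z$ and for $0$ otherwise.

The system under study comes from the following classical result, which is quoted only as background.

**Gale–Hoffman lemma** [2, 7]. *Let $c\ge 0$. There is a flow $x$ with $0\le x\le c$ and net outflow $f_i$ at every node $i$ if and only if*

$$-f(\mathcal N)\le 0 \tag{B}$$

*and, for every $Z\subseteq\mathcal N$,*

$$f(Z)\le c(\vec Z). \qquad\square \tag{$\mathrm G_Z$}$$

Together, $(\mathrm B)$ and $(\mathrm G_{\mathcal N})$ say that supply equals demand.

As in [9], these are regarded as inequalities in the pair $(f,c)$, and one of them is *redundant* if it is a nonnegative linear combination of the others. Thus an inequality is not redundant if some point violates it and satisfies all the others.

A node set is *arc-connected* if it cannot be split into two nonempty parts with no arc between them in either direction. In particular, the empty set is arc-connected.

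**Theorem (Wallace–Wets criterion).** *Let $Y\subseteq\mathcal N$ be nonempty. Then $(\mathrm G_Y)$ is redundant if and only if at least one of $Y$ and $\mathcal N\setminus Y$ is not arc-connected.*

**Proof.** If $Y$ splits into nonempty parts $V_1,V_2$ with no arc between them, then $(\mathrm G_Y)$ is the sum of $(\mathrm G_{V_1})$ and $(\mathrm G_{V_2})$. If $\mathcal N\setminus Y$ splits in this way into $U_1,U_2$, then the arcs leaving $Y\cup U_1$ are those from $Y$ to $U_2$, and the arcs leaving $Y\cup U_2$ are those from $Y$ to $U_1$. Hence $(\mathrm G_Y)$ is the sum of $(\mathrm G_{Y\cup U_1})$, $(\mathrm G_{Y\cup U_2})$ and $(\mathrm B)$.

Now let both $Y$ and $\mathcal N\setminus Y$ be arc-connected. Choose $s\in Y$ and $t\in\mathcal N\setminus Y$; if $Y=\mathcal N$, omit every term and condition involving $t$. Call an arc *inner* if its ends are both in $Y$ or both outside $Y$, and set

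$$c_k:=\begin{cases}2&\text{if $k$ is inner,}\\ 0&\text{otherwise,}\end{cases}\qquad\quad f:=e_s-e_t+\sum_{(i,j)\text{ inner}}(e_i-e_j).$$

Since $f(\mathcal N)$ is $0$ or $1$, this point satisfies $(\mathrm B)$. Given $Z\subseteq\mathcal N$, let $p$ be the number of inner arcs leaving $Z$ and $q$ the number entering it. Then $c(\vec Z)=2p$ and $f(Z)=[s\in Z]-[t\in Z]+p-q$, so $(\mathrm G_Z)$ reads

$$[s\in Z]-[t\in Z]\le p+q .$$

This fails exactly when $s\in Z$, $t\notin Z$, and no inner arc leaves or enters $Z$. By arc-connectedness, these conditions say that $Z$ contains all of $Y$ and none of $\mathcal N\setminus Y$, that is, $Z=Y$. So the point violates $(\mathrm G_Y)$ and nothing else, and $(\mathrm G_Y)$ is not redundant. $\square$

The point has a simple meaning. Each inner arc carries one unit and has room for two, so one more unit can cross it in either direction. An extra unit offered at $s$ can therefore be moved anywhere in $Y$, and an extra unit requested at $t$ can be drawn from anywhere outside $Y$. The cut at $Y$ is the only obstruction.

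The point has $c\ge0$. The criterion is therefore unchanged if "redundant" is taken to mean "implied by the other inequalities together with $c\ge 0$".

When the capacities are fixed at $\bar c$, Wallace and Wets propose applying their criterion first and then using linear programming to find any further redundancy. Half-filling the inner arcs shows that there is none to find if $\bar c$ is strictly positive and $f$ is otherwise unrestricted. For connected networks this is the zonotope fact mentioned above.

**Proposition (fixed capacities).** *Fix $c=\bar c$ with $\bar c_k>0$ for every arc $k$, and regard $(\mathrm B)$ and the $(\mathrm G_Z)$ as inequalities in $f$ alone. For nonempty $Y\subseteq\mathcal N$, the inequality $(\mathrm G_Y)$ is implied by the others if and only if at least one of $Y$ and $\mathcal N\setminus Y$ is not arc-connected.*

**Proof.** The two decompositions in the preceding proof remain valid at $c=\bar c$. For the converse, let both sets be arc-connected, and keep $s$, $t$ and the inner arcs as before. Put $x_k:=\bar c_k/2$ on inner arcs, $x_k:=\bar c_k$ on arcs leaving $Y$, and $x_k:=0$ on arcs entering $Y$. Take $\varepsilon>0$ with $\varepsilon\le\bar c_k/2$ for all $k$, and let

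$$f:=\varepsilon(e_s-e_t)+\sum_{k=(i,j)\in\mathcal A}x_k(e_i-e_j).$$

Then $(\mathrm B)$ holds, and $(\mathrm G_Z)$ reads

$$\varepsilon\bigl([s\in Z]-[t\in Z]\bigr)\le\sum_{k\text{ leaving }Z}(\bar c_k-x_k)+\sum_{k\text{ entering }Z}x_k .$$

All terms on the right are nonnegative, and each inner arc that appears contributes at least $\varepsilon$. A violation thus requires that $s\in Z$, $t\notin Z$, and no inner arc leaves or enters $Z$, which again forces $Z=Y$. For $Z=Y$ the inequality is $\varepsilon\le0$, which is false. $\square$

Arcs of capacity zero contribute to none of the inequalities. For $\bar c\ge 0$, the proposition therefore applies after these arcs have been deleted.

**Implementation.** The proof of the theorem gives a certificate for either answer in time linear in $|\mathcal N|+|\mathcal A|$. A graph search on each side of the cut either finds a splitting, and with it two or three inequalities that sum to $(\mathrm G_Y)$, or confirms that both sides are arc-connected. In the second case, one pass over the arcs produces the point $(f,c)$.

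The theorem concerns one inequality at a time. If $\mathcal N$ is arc-connected, all redundant inequalities may also be discarded together. Indeed, each decomposition then divides the arcs joining $Y$ to its complement into two nonempty classes, which are the cuts of the two new sets. By induction on the number of these arcs, every redundant $(\mathrm G_Y)$ with $Y\neq\emptyset$ is a sum of nonredundant inequalities and copies of $(\mathrm B)$. Connectedness matters for this last remark: with three nodes and no arcs, every $(\mathrm G_Y)$ is redundant, although $(\mathrm B)$ alone does not imply them all.

As an illustration, take the nodes $1,2,3,4$ and the arcs $(1,2)$, $(1,3)$, $(2,3)$, $(2,4)$, $(3,4)$. Of the fifteen nonempty node sets, only $\{1,4\}$ and $\{2,3\}$ give redundant inequalities. For $Y=\{1,2\}$, $s=1$ and $t=4$, the construction gives $f=(2,-1,1,-2)$, with capacity $2$ on $(1,2)$ and $(3,4)$ and capacity $0$ elsewhere. The four sets that contain $s$ but not $t$ behave as follows.

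| $Z$ | $\{1\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| $f(Z)$ | 2 | **1** | 3 | 2 |
| $c(\vec Z)$ | 2 | **0** | 4 | 2 |

Only the inequality of $Y$ fails.
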